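\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}

\title{History-Driven Superposition Repairs Maximum Likelihood\\ for Multi-Agent Hawkes Processes}
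\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-agent Hawkes process, $M$ agents share the impact functions among $C$ entities, and each agent has its own exogenous intensities. We ask whether superposition helps maximum likelihood learn the impact functions when every sequence is short. For a subcritical model with a fixed basis of entire functions, such as exponential or Gaussian kernels, the answer depends on how the agents are grouped. Without superposition, the estimate can be exactly zero for all large $M$. A grouping into $M'$ folders that ignores the events forces a worst-case error of order at least $\min\{1,C/\sqrt{M'}\}$. We instead split folders over time according to the observed history, and require the exogenous intensity of a folder to equal the sum over its parts. The log-likelihood remains concave. If agents have bounded activity and no entity is rare on average, $O(C)$ superposed sequences give error $O(C\sqrt{\log M/M})$. This is within $\sqrt{\log M}$ of the minimax rate of a learner who sees every sequence and knows every exogenous intensity. For fixed $C$, i.i.d.\ agents and parameters bounded away from the boundary, $M^{o(1)}$ superposed sequences give an asymptotically normal estimate and asymptotically Bayes-optimal predictions. Its covariance is exactly the local asymptotic minimax bound when the exogenous intensities are constant but the learner must allow for unforecastable drift.
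\end{abstract}

\section{Introduction}
An online shop typically has many users and only a few purchases from each. A purchase may reflect the user's own preferences, or it may be triggered by an earlier purchase. The multi-agent Hawkes process of \citet{xcc} separates these causes. Each user (agent) has a vector of exogenous intensities over the items (entities), and all users share the impact functions of a Hawkes process \citep{hawkes}. In the cold-start regime, the number of agents grows while the observation window stays fixed.

The difficulty is that each new agent brings a few events and $C$ new parameters. \citet{xlcc} proposed to superpose sequences, which preserves the Hawkes structure and reduces the number of parameters. They analyzed least squares and left maximum likelihood open. \citet{xcc} took up maximum likelihood and recommended superposing agents with diverse preferences. Both papers compare upper bounds on the excess risks of two different prediction problems. Such a comparison does not show whether the impact functions are learned consistently, which agents should be superposed, or how much information survives.

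We address these questions by grouping agents according to \emph{what they have done so far}. All agents start in one folder, and folders split as histories diverge. We fit a Hawkes likelihood to the superposed sequences under one linear constraint: the exogenous intensities of the parts of a folder add up to that of the folder. Our results are as follows.
\begin{itemize}
\item Maximum likelihood on the original sequences can return zero impact functions however many agents there are. If $O(C)$ folders are formed without looking at the events, every estimator has constant worst-case error (Propositions~\ref{p:collapse} and~\ref{p:blind}).
\item With one history-driven split into $O(C)$ folders, maximum likelihood is minimax optimal up to $\sqrt{\log M}$, uniformly in $C$ and $M$ (Theorem~\ref{t:rate}). The preferences are arbitrary, subject to bounded total activity and a lower bound on each entity's average popularity.
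\item For fixed $C$ and i.i.d.\ agents with interior parameters, we determine the exact supremum of the information that such superpositions give to maximum likelihood. An explicit design attains it without knowing any parameter (Theorem~\ref{t:normal}). At constant preferences, no estimator based on the original sequences does better if it must also tolerate small unforecastable drifts of the preferences (Theorem~\ref{t:bound}).
\end{itemize}

To our knowledge, this is the first proof that superposition can turn an inconsistent Hawkes maximum likelihood estimator into a consistent and nearly minimax one. Superposition cannot create information. Its benefit is to remove the agent-level parameters while retaining information about the shared ones.

\section{Learning Multi-Agent Hawkes Processes}
\subsection{The model}
We observe $M$ independent agents on $[0,T]$, each starting from an empty history. Agent $m$ has counting process $N^m=(N^m_c)_{c\le C}$ and intensity
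\begin{equation}\label{e:model}
\lambda^m(t)=\mu^m+AX^m(t),\qquad X^m_{jl}(t)=\int_{[0,t)}g_l(t-s)\,dN^m_j(s).
\end{equation}
Here $U=[\mu^1,\dots,\mu^M]\ge0$ collects the exogenous intensities. We treat $A=[a_{cjl}]$ as a $C\times CL$ matrix with rows $a_c$, and the impact functions are $\phi_{cj}=\sum_{l}a_{cjl}g_l$.

Throughout, $g_1,\dots,g_L$ are known, linearly independent entire functions that are positive on $[0,\infty)$ and satisfy $\int_0^\infty g_l=1$. Normalized exponential and Gaussian kernels qualify. For a fixed $\rho\in(0,1)$, the matrix $A$ belongs to
\[
\cA=\Bigl\{A\ge0:\ \sum\nolimits_{j,l}a_{cjl}\le\rho\ \text{ for all }c,\quad \sum\nolimits_{c,l}a_{cjl}\le\rho\ \text{ for all }j\Bigr\}.
\]
For fixed $0<b\le B$, our finite-sample results concern the class
\[
\mathcal U=\Bigl\{U\ge0:\ \|\mu^m\|_1\le B\ \text{ for all }m,\quad \tfrac1M\sum\nolimits_m\mu^m_c\ge b/C\ \text{ for all }c\Bigr\}.
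\]
Each agent then has $O(1)$ events on average, and individual intensities may vanish.

We measure the error by $\|\widehat A-A\|_1/C$, where $\|\cdot\|_1$ is the entrywise norm. This is the average $\ell_1$ error per entity, and it is at most $2$ on $\cA$. Unless stated otherwise, $\lesssim$ hides constants that depend only on $T,\rho,b,B$ and the basis, and not on $C$ or $M$.

\subsection{Maximum likelihood estimation}
Partition the agents into $M'$ folders and superpose the sequences in each folder. We call the superposition \emph{blind} if the partition is chosen independently of the events. It may depend on $U$, so the ideal diversity-driven grouping, computed from the true preferences, is blind. No superposition at all is the blind case $M'=M$.

Under a blind superposition, folder $e$ is a Hawkes process with matrix $A$ and exogenous intensity $u_e=\sum_{m\in e}\mu^m$ \citep{xlcc}. Write $N^e$ and $X^e$ for the sums of $N^m$ and $X^m$ over the folder. Maximum likelihood minimizes
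\begin{equation}\label{e:plain}
\sum_{e,c}\Bigl\{\int_0^T\Lambda^e_c\,dt-\int_0^T\log\Lambda^e_c\,dN^e_c\Bigr\},\qquad \Lambda^e=u_e+AX^e,
\end{equation}
over $A\in\cA$ and $u_e\ge0$. With small folders it can fail completely.

\begin{proposition}\label{p:collapse}
Let $\mu^m_c=b/C$ for all $m,c$, and let $A\in\cA$ satisfy $\sum_la_{cjl}\le1/C$ for all $c,j$. There is a constant $\kappa>0$ with the following property. Fix $C$ and $1\le K\le\kappa C$, and use blind folders of $K$ agents each. With probability tending to one as the number of folders grows, every minimizer of \eqref{e:plain} has $\widehat A=0$.
\end{proposition}

The reason is that a free exogenous intensity explains an isolated event more cheaply than a shared impact function does.

\subsection{Risk bounds for blind superposition}
Large blind folders have a different problem, which no estimator can avoid.

\begin{proposition}\label{p:blind}
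Let $C\ge2$ and $\mu^m_c=b/C$ for all $m,c$. For every blind superposition into $M'$ folders and every estimator $\widetilde A$ based on the superposed sequences and on $U$,
\[
\sup_{A\in\cA}\ \frac1C\,\E\|\widetilde A-A\|_1\ \gtrsim\ \min\Bigl\{1,\frac{C}{\sqrt{M'}}\Bigr\}.
\]
\end{proposition}

Taking $M'=M$ gives our benchmark: a learner who knows $U$ and sees all the sequences has worst-case error at least of order $\min\{1,C/\sqrt M\}$. Both propositions are elementary and serve as comparisons for the results below. Their proofs, and all other omitted proofs, are in the Supplementary Material.

\section{Assistance from History-Driven Superposition}
\subsection{Superposition trees}
\begin{definition}
A \emph{superposition tree} $\cT$ consists of times $0=\tau_0<\dots<\tau_d=T$ and finite measurable partitions $\Pi_0,\dots,\Pi_{d-1}$ of the space of event sequences. The cells of $\Pi_k$ are determined by the events up to time $\tau_k$, and $\Pi_{k+1}$ refines $\Pi_k$. A \emph{node} $e$ is a cell $\Gamma_e\in\Pi_k$ together with the interval $J_e=(\tau_k,\tau_{k+1}]$. The nodes of the last level are the \emph{leaves}, and $M'$ is their number.
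\end{definition}

We write $m\in e$ if $N^m\in\Gamma_e$, and $\ell\subset e$ if the leaf $\ell$ has $\Gamma_\ell\subset\Gamma_e$. Since $N^e=\sum_{\ell\subset e}N^\ell$, the $M'$ superposed leaf sequences determine every $N^e$ and $X^e$. Each agent is in exactly one leaf, so the superposition is nonaugmented in the sense of \citet{xcc}.

\begin{theorem}\label{t:closure}
In the joint filtration of all agents, $N^e$ has intensity $u^*_e+AX^e(t)$ for $t\in J_e$, where $u^*_e=\sum_{m\in e}\mu^m$. Moreover, $u^*_e=\sum_{\ell\subset e}u^*_\ell$.
\end{theorem}
\begin{proof}
The process $\one\{m\in e,\ t\in J_e\}$ is predictable. Multiply \eqref{e:model} by it and sum over $m$. The second claim holds because the leaves below $e$ partition its agents.
\end{proof}

We therefore give a free parameter $u_\ell\in\R_+^C$ to each leaf only, and minimize
\begin{equation}\label{e:tree}
\cL(A,u)=\sum_{e,c}\Bigl\{\int_{J_e}\Lambda^e_c\,dt-\int_{J_e}\log\Lambda^e_c\,dN^e_c\Bigr\},\qquad
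\Lambda^e=\sum_{\ell\subset e}u_\ell+AX^e .
\end{equation}
This is a convex problem in $D'=C(M'+CL)$ variables, and each event contributes one logarithmic term. Algorithm~\ref{a:tree} summarizes the method. From now on, $(\widehat A,\hat u)$ denotes any measurable minimizer, and $\hat u_e=\sum_{\ell\subset e}\hat u_\ell$.

\begin{algorithm}[t]
\caption{Maximum likelihood with history-driven superposition}\label{a:tree}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Sequences $N^1,\dots,N^M$ and a superposition tree $\cT$.
\STATE Send each sequence to its leaf, and superpose the sequences in each leaf.
\STATE For each node, form $N^e=\sum_{\ell\subset e}N^\ell$ and compute $X^e$ on $J_e$.
\STATE \textbf{Output:} A minimizer $(\widehat A,\hat u)$ of \eqref{e:tree} over $A\in\cA$ and $u\ge0$.
\end{algorithmic}
\end{algorithm}

\subsection{The effect on risk bounds}
A single split suffices for a nearly optimal rate. Put $\tau=T/2$ and divide $[0,\tau]$ into $q$ equal bins. The \emph{one-split tree} keeps all agents together until time $\tau$. It then has a leaf $(j,k)$ for the agents with exactly one event so far, whose entity is $j$ and whose age at time $\tau$ lies in bin $k$. One more leaf holds all other agents, so $M'=qC+1$.

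\begin{theorem}\label{t:rate}
There is an integer $q$, depending only on $T$, $\rho$ and the basis, such that Algorithm~\ref{a:tree} with the one-split tree satisfies, for all $C\ge1$ and $M\ge2$,
\[
\sup_{U\in\mathcal U,\ A\in\cA}\ \frac1C\,\E\|\widehat A-A\|_1\ \lesssim\ C\sqrt{\frac{\log M}{M}} .
\]
\end{theorem}
\noindent\emph{Proof sketch.} The probability that agent $m$ enters leaf $(j,k)$ is a factor depending on $(m,j)$ times a factor depending on $(j,k)$. Hence the $q$ leaves of entity $j$ have the same expected mix of preferences. After normalization, their mean trajectories differ only through the age of the first event. An analytic continuation argument shows that these differences determine $A$, with a constant independent of $C$. A martingale bound shows that the fitted intensities have expected squared Hellinger error $O(D'\log M)$, and here $D'=O(C^2)$.

\medskip
The bound matches the benchmark up to $\sqrt{\log M}$, although $U$ has $CM$ unknown entries and there are only $O(M)$ events. It applies to the instances of Proposition~\ref{p:collapse}, where ordinary maximum likelihood returns zero. By Proposition~\ref{p:blind}, a blind superposition with the same number of folders has worst-case error bounded below by a constant for every $M$.

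\subsection{The exact information in a superposition}
We next find the best asymptotic covariance. It helps to allow the preferences to change over time. Let $(\cF_t)$ be the filtration of one agent's observed events.

\begin{assumption}\label{a:iid}
The number $C$ is fixed, $A$ is in the interior of $\cA$, and the agents are i.i.d. In some filtration containing $(\cF_t)$, an agent has intensity $\mu(t)+AX(t)$, where $\mu(t)$ is predictable and stays in a fixed compact subset of $(0,\infty)^C$. Its drift is \emph{unforecastable}:
\[
\E[\mu(t)\mid\cF_s]=\bar\mu(s):=\E[\mu(T)\mid\cF_s]\qquad\text{for all }s<t\le T .
\]
\end{assumption}

Model \eqref{e:model}, with the $\mu^m$ drawn from any distribution on such a compact set, satisfies the drift condition. We call this the case of \emph{constant preferences}. Preferences that follow a martingale satisfy it too. Given the observed history, the intensity is $\bar\lambda(t)=\bar\mu(t-)+AX(t)$, which is the Bayes predictor under logarithmic loss.

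Let $\cH_c$ be the Hilbert space of real $\cF$-predictable processes with norm $\|v\|^2=\E\int_0^Tv^2\bar\lambda_c\,dt$, and let
\[
\cV_c=\Bigl\{v\in\cH_c:\int_0^Tv(t)\,dt=0\ \text{ a.s.}\Bigr\},\qquad
\psi_c(v)=\int_0^Tv\,(dN_c-a_cX\,dt).
\]
The weights in $\cV_c$ are those that cancel a constant preference on every path. For a tree $\cT$, let $\cH^\cT_c$ consist of the $v\in\cH_c$ that equal a deterministic function $v_e(t)$ on each $J_e\times\Gamma_e$, and put $\cV^\cT_c=\cV_c\cap\cH^\cT_c$. Let $w_c$ and $w^\cT_c$ be the coordinatewise orthogonal projections of $X/\bar\lambda_c$ onto $\cV_c$ and $\cV^\cT_c$. Their Gram matrices are denoted by $\cI_c$ and $\cI^\cT_c$.

Clearly $\cI^\cT_c\preceq\cI_c$. For a square-integrable $\cF$-martingale $h$ we have $\E\int vh\,dt=\E[h(T)\int v\,dt]$. So $\cV_c$ is the orthogonal complement of the processes $h(t-)/\bar\lambda_c(t)$, and for every row vector $\delta\in\R^{CL}$,
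\begin{equation}\label{e:info}
\delta\,\cI_c\,\delta^\top=\inf_{h}\ \E\int_0^T\frac{(\delta X(t)-h(t))^2}{\bar\lambda_c(t)}\,dt .
\end{equation}
Thus the information is the squared distance from the endogenous features to the martingales.

The \emph{dyadic tree} of depth $d$, a power of two, has $\tau_k=kT/d$. For each elapsed interval, it records the entity of the first event in that interval, or that there was none. It has $(C+1)^{d-1}$ leaves. Let $d_M$ be the largest power of two not exceeding $\sqrt{\log M}$, so that $M'=M^{o(1)}$.

\begin{theorem}\label{t:normal}
Under Assumption~\ref{a:iid}, every $\cI_c$ is positive definite, and $\cI_c^\cT\to\cI_c$ along the dyadic trees. Algorithm~\ref{a:tree} with the dyadic tree of depth $d_M$ satisfies
\begin{equation}\label{e:linear}
\sqrt M\,(\hat a_c-a_c)^\top=\cI_c^{-1}\frac1{\sqrt M}\sum_{m=1}^M\psi^m_c(w_c)+o_P(1),
\end{equation}
where the summands are i.i.d., centered and square-integrable. For constant preferences,
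\[
\sqrt M\,(\widehat A-A)\Rightarrow\mathcal N(0,\cI^{-1}),\qquad \cI=\operatorname{diag}(\cI_1,\dots,\cI_C).
\]
For a fixed tree whose leaves have positive probability and whose matrices $\cI^\cT_c$ are nonsingular, the last two displays hold with $w^\cT_c,\cI^\cT_c$ in place of $w_c,\cI_c$.
\end{theorem}
\noindent\emph{Proof sketch.} Per agent, the constraint $u_e=\sum_{\ell\subset e}u_\ell$ says that the fitted exogenous intensity is a martingale along the tree. Minimizing over $u$ therefore performs the projection in \eqref{e:info}. Hardy's inequality shows that the dyadic trees exhaust $\cV_c$.

\medskip
So $\cI$ is the supremum of the information over all superposition trees. The next theorem shows that it also limits estimators that use the individual sequences. A loss is called \emph{bowl-shaped} if it is nonnegative and its sublevel sets are convex and symmetric.

\begin{theorem}\label{t:bound}
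Let the law $P$ of an agent's sequence satisfy Assumption~\ref{a:iid} with constant preferences. For each $\epsilon>0$ there is a family $P^\epsilon_\Delta$, indexed by small $\Delta\in\R^{C\times CL}$, such that $P^\epsilon_0=P$ and $P^\epsilon_\Delta$ satisfies Assumption~\ref{a:iid} with matrix $A+\Delta$. The family is locally asymptotically normal at $0$, with Fisher information within $\epsilon$ of $\cI$. For every sequence of estimators $\widetilde A$ based on $N^1,\dots,N^M$ and every bounded, continuous, bowl-shaped loss $\varrho$,
\[
\sup_{\epsilon>0}\ \lim_{R\to\infty}\ \liminf_{M\to\infty}\ \sup_{|\Delta|\le R/\sqrt M}\E^\epsilon_\Delta\,\varrho\bigl(\sqrt M(\widetilde A-A-\Delta)\bigr)\ \ge\ \E\,\varrho\bigl(\mathcal N(0,\cI^{-1})\bigr).
\]
Algorithm~\ref{a:tree} with the dyadic tree of depth $d_M$ attains equality.
\end{theorem}

The alternatives in this theorem have drifting preferences. We do not claim that $\cI^{-1}$ is the best covariance for a learner who knows that the preferences are exactly constant. For that learner, our optimality result is the rate in Theorem~\ref{t:rate}.

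\subsection{Application to cold-start prediction}
The fitted folder intensities also personalize predictions. Let $K_e$ be the number of training agents in node $e$. When a new agent is in node $e$ at time $t$, predict the intensity $\hat\lambda(t)=\hat u_e/\max\{K_e,1\}+\widehat AX(t)$.

\begin{corollary}\label{c:bayes}
Under Assumption~\ref{a:iid}, with the dyadic tree of depth $d_M$, the excess logarithmic loss over the Bayes predictor vanishes:
\[
\E\Bigl[\sum_c\int_0^T\Bigl(\bar\lambda_c\log\frac{\bar\lambda_c}{\hat\lambda_c}-\bar\lambda_c+\hat\lambda_c\Bigr)dt\ \Big|\ N^1,\dots,N^M\Bigr]\to0\quad\text{in probability.}
\]
\end{corollary}

No model for the distribution of preferences is needed.

\subsection{The cost of superposition}
Algorithm~\ref{a:tree} must read each sequence once to choose its leaf. The superposed features are also denser than the original ones, so an event-level gradient may involve all $CL$ entries of a row of $A$. Our results concern the minimizer of \eqref{e:tree} and do not depend on the solver.

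The number of folders cannot be reduced much below $C$.

\begin{proposition}\label{p:few}
Let Assumption~\ref{a:iid} hold with constant preferences satisfying $\|\mu\|_1\le B$ and $\min_c\mu_c\ge b/C$. For every tree with $M'$ leaves and every $c$, the smallest eigenvalue of $\cI^\cT_c$ is $\lesssim C^2\,2^{-CL/M'}$.
\end{proposition}

Hence Algorithm~\ref{a:tree} needs at least of order $C/\log C$ leaves for its asymptotic variance to be polynomial in $C$.

\section{Related Work}
\subsection{Learning Hawkes processes}
Short sequences have been handled by stitching \citep{xlz} and by variational regularization \citep{salehi}. \citet{fmp} study sparse Hawkes networks with common drivers. \citet{dk} compare predictable estimating equations by projection, for one long record and a parameter of fixed dimension. In our problem the number of nuisance parameters grows as fast as the data.

The excess risk bound of \citet{xcc} has order at least $C(M+CL)$ divided by the number of events, so it does not vanish in the cold-start regime. Its proof also treats the per-event loss as strongly convex, although that loss has a Hessian of rank one. We do not use this bound.

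\subsection{Superposed processes and grouped data}
For a fixed group of agents, closure under superposition is well known. It is the starting point of \citet{xlcc,xcc}, and \citet{lotz} uses it for replicated sequences. The sampling heuristic of \citet{xcc} estimates diversity from counts over the whole window. It is neither blind nor a superposition tree, and our results do not cover it. For regression with aggregated responses, \citet{jfm} show that curated groups of similar examples beat random groups. Their setting has no feedback and no unit-specific parameters.

The failure of maximum likelihood here is an incidental parameter problem \citep{ns,nickell}. The classical remedy of \citet{kw} maximizes a mixture likelihood, which is generally not jointly concave. Several of our ideas come from econometrics. Grouping acts as an instrumental variable \citep{wald,angrist}, and cohort averages can replace individuals in a panel \citep{deaton}. Past outcomes are valid instruments once fixed effects have been removed \citep{ab}. The operator $\cR$ in Lemma~\ref{l:dense} is a continuous-time version of the forward orthogonal deviations of \citet{abo}. The matrix $\cI_c$ is the point process analogue of the bound of \citet{chamberlain} for sequential moment restrictions, which \citet{hahn} attains with a growing set of instruments. What is new here is that a single concave Hawkes likelihood of superposed sequences produces the optimal instruments and weights by itself, and that $O(C)$ such sequences give a nearly minimax rate uniformly in the dimension.

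\section{Conclusions}
Superposition helps maximum likelihood when agents are grouped by their past. Under the assumptions above, one split into $O(C)$ folders gives a nearly minimax estimate of the impact functions. A slowly growing tree attains the exact efficiency bound under unforecastable drift, at any law with constant preferences. It remains open whether the factor $\sqrt{\log M}$ can be removed for this estimator, and whether superposition can be fully efficient when preferences are known to be constant.

\section{Supplementary Material}
We use standard facts about counting processes from \citet{bremaud}: the likelihood formula, the isometry for compensated integrals, and the representation of square-integrable $\cF$-martingales as integrals against $dN-\bar\lambda\,dt$. We also use the inequality
\begin{equation}\label{e:kl}
x\log(x/y)-x+y\le(x-y)^2/y .
\end{equation}

\subsection{The response to a past event}
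Let $n(t)$ count an agent's events before time $t$, and put $\nu=1+n$ and $\gamma=\max_l\sup_{[0,T]}g_l$. If $\|\mu\|_1\le B$, the total intensity is at most $B+\gamma n(t)$. Comparison with a linear birth process gives, for each fixed $s$ and $p\ge1$,
\begin{equation}\label{e:mom}
\E[\nu(T)^p\mid\cF_s]\lesssim_p\nu(s)^p\quad\text{a.s.}
\end{equation}

For a row vector $\delta\in\R^{CL}$, define row vectors of length $C$ by
\[
f_j=\sum_l\delta_{jl}g_l,\qquad F=\sum_{k\ge0}f*\phi^{*k},\qquad
\Theta(x,r)=f(x+r)+\int_0^xF(x-y)\phi(y+r)\,dy .
\]
If the events up to time $s$ are $(t_i,c_i)$, then for $0<x\le T-s$,
\begin{equation}\label{e:resp}
\E[\delta X(s+x)\mid\cF_s]=\sum_i\Theta_{c_i}(x,s-t_i)+\Bigl(\int_0^xF\Bigr)\bar\mu(s).
\end{equation}
Here $\bar\mu(s)=\mu$ when $\mu$ is deterministic. To prove \eqref{e:resp}, put $y(x)=\E[\lambda(s+x)\mid\cF_s]$. Then $y=y_0+\phi*y$, where $y_0(x)=\bar\mu(s)+\sum_i\phi_{\cdot c_i}(x+s-t_i)$. Since $F-F*\phi=f$, we get $f*y=F*y_0$. The left side of \eqref{e:resp} is $\sum_if_{c_i}(x+s-t_i)+(f*y)(x)$, which gives the formula.

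\begin{lemma}\label{l:contrast}
Let $\tau=T/2$ and $A\in\cA$. The following hold with constants independent of $C$, $A$ and $\delta$.
\begin{enumerate}
\item[(i)] $F$ and $\Theta$ are entire, and their $\ell_1$ norms are $O(\|\delta\|_1)$ on each bounded complex set. Also $\sum_j\sup_{[0,\tau]^2}|\nabla\Theta_j|=O(\|\delta\|_1)$.
\item[(ii)] For some $\kappa_0>0$,
\[
\max_{x,r\in[0,\tau]}\|\Theta(x,r)-\Theta(0,r)-\Theta(x,0)+\Theta(0,0)\|_1\ge\kappa_0\|\delta\|_1 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\gamma_R=\max_l\sup_{|z|\le R}|g_l(z)|$. For $|z|\le R$, we have $\|f(z)\|_1\le\gamma_R\|\delta\|_1$. The row sum condition gives $\|y\phi(z)\|_1\le\gamma_R\|y\|_1$ for every row vector $y$. Taking convolutions along the segment $[0,z]$, the $k$-th term of $F(z)$ has norm at most $\gamma_R(R\gamma_R)^k\|\delta\|_1/k!$. This proves the claims for $F$ and $\Theta$. For the gradient, apply Cauchy's formula on a fixed larger torus and sum over $j$ under the integral.

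(ii) The row sum condition also gives $\int_0^\infty\|F\|_1\le\|\delta\|_1/(1-\rho)$. Therefore, for $r\ge0$,
\begin{equation}\label{e:tail}
\int_0^\infty\|\Theta(x,r)\|_1\,dx\le\frac{\|\delta\|_1}{1-\rho}\,\max_l\int_r^\infty g_l .
\end{equation}
Suppose the claim fails. Then there is a sequence of triples $(C,A,\delta)$ with $\|\delta\|_1=1$ along which the maximum in (ii) tends to zero. For each triple, choose $l_0$ with $\sum_j|\delta_{jl_0}|\ge1/L$, and put $\vartheta=\sum_j\operatorname{sign}(\delta_{jl_0})\Theta_j$. Then $\vartheta(0,\cdot)=\sum_l\beta_lg_l$ with $1/L\le\|\beta\|_\infty\le1$.

By (i) and Montel's theorem, along a subsequence $\beta$ converges and $\vartheta$ converges locally uniformly to an entire function $\vartheta_\infty$. Linear independence of the basis gives $\vartheta_\infty(0,\cdot)\not\equiv0$. The mixed difference of $\vartheta_\infty$ vanishes on $[0,\tau]^2$, hence everywhere. So $\vartheta_\infty(x,r)-\vartheta_\infty(x,0)$ does not depend on $x$. For $r\ge0$ it is integrable over $x\ge0$, by \eqref{e:tail} and Fatou's lemma, and is therefore zero. Letting $r\to\infty$ in \eqref{e:tail} now shows that $\vartheta_\infty=0$ on $[0,\infty)^2$, a contradiction.
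\end{proof}

\subsection{Proofs of Propositions~\ref{p:collapse} and~\ref{p:blind}}
Suppose $\mu_c=b/C$ and $\sum_la_{cjl}\le1/C$, so that $\lambda_j\le(b+\gamma n)/C$. For one agent,
\[
\tfrac{d}{dt}\E[N_j\,n]=\E[\lambda_j(n+1)]+\E[N_j\|\lambda\|_1]\le O(1/C)+(b+\gamma)\E[N_j\,n],
\]
where we used \eqref{e:mom} and $N_j\le N_jn$. Gronwall's inequality gives
\begin{equation}\label{e:small}
\E[N_j(T)^2]\le\E[N_j(T)n(T)]\lesssim1/C .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:collapse}]
At $A=0$, the objective \eqref{e:plain} is minimized by $u_{e,c}=N^e_c(T)/T$. Each nonzero $u_{e,c}$ is at least $1/T$. So the derivative in $a_{cjl}$ at this point is at least
\[
\sum_e\Bigl\{\int_0^TX^e_{jl}\,dt-T\int_0^TX^e_{jl}\,dN^e_c\Bigr\}.
\]
The summands are i.i.d. The first integral has mean $\gtrsim K/C$. The true intensity of $N^e_c$ is at most $(Kb+\gamma n^e)/C$, where $n^e$ is the folder's event count. By \eqref{e:small} and independence, the second integral has mean $\lesssim K^2/C^2$. For small $K/C$ each summand therefore has positive mean. With probability tending to one, all these derivatives are positive, and convexity forces $\widehat A=0$.
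\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:blind}]
Fix $\epsilon\in(0,1]$. For $\sigma\in\{\pm1\}^{C\times\lfloor C/2\rfloor}$, set
\[
a_{c,2i-1,1}=\frac{\rho(1+\epsilon\sigma_{ci})}{2C},\qquad a_{c,2i,1}=\frac{\rho(1-\epsilon\sigma_{ci})}{2C}.
\]
If $C$ is odd, set $a_{cC1}=\rho/(2C)$. All other entries are zero. These matrices lie in $\cA$ and have equal row sums, so all entities have the same mean intensity. Thus $X_{2i-1,1}(t)-X_{2i,1}(t)$ is centered for each agent. By \eqref{e:small}, its sum over a folder of $K$ agents has second moment $\lesssim K/C$.

Flipping $\sigma_{ci}$ changes only the $c$-th intensity of a folder, by $\rho\epsilon/C$ times this sum. Both intensities are at least $Kb/C$. By \eqref{e:kl}, the Kullback--Leibler divergence is $\lesssim\epsilon^2/C^2$ per folder, whatever its size. Take $\epsilon$ to be a small multiple of $\min\{1,C/\sqrt{M'}\}$, so that the total divergence is at most $1/2$.

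Assouad's lemma \citep[Theorem 2.12]{tsy} then says that, for some $\sigma$, any estimate of $\sigma$ has at least a quarter of its signs wrong in expectation. Round $\widetilde A$ to the nearest signs. Each wrong sign costs at least $\rho\epsilon/C$ in $\ell_1$ norm, so $\E\|\widetilde A-A\|_1\gtrsim C\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:rate}}
We may assume $C\le M$, since the error is at most $2$. Let $I_\Sigma$ be the total number of events, so that $\E I_\Sigma\lesssim M$. In this proof, $\int$ without limits abbreviates $\sum_{e,c}\int_{J_e}dt$. For $\theta\in\R_+^{D'}$, let $\Lambda_\theta$ be the intensities in \eqref{e:tree}. Let $\hat\theta=(\widehat A,\hat u)$ and $\theta^*=(A,u^*)$, with intensities $\widehat\Lambda$ and $\Lambda^*$.

\medskip\noindent\emph{Step 1: the fitted intensities.} We use a Hellinger argument in the style of \citet{bc} and \citet{vdg}. Put $\mathsf H(\theta)=\int(\sqrt{\Lambda_\theta}-\sqrt{\Lambda^*})^2$. By Theorem~\ref{t:closure}, for each deterministic $\theta\ge0$,
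\[
Z_\theta=\prod_{\text{events}}\sqrt{\Lambda_\theta/\Lambda^*}\ \exp\Bigl\{-\int\bigl(\sqrt{\Lambda_\theta\Lambda^*}-\Lambda^*\bigr)\Bigr\}
\]
is the terminal value of a nonnegative local martingale started at one. Hence $\E Z_\theta\le1$. Whenever $\cL(\theta)$ is finite,
\begin{equation}\label{e:hell}
\mathsf H(\theta)=2\log Z_\theta+\cL(\theta)-\cL(\theta^*).
\end{equation}

The point $s\hat\theta$ is feasible for $s\in(0,1]$, and differentiating at $s=1$ gives $\int\widehat\Lambda\le I_\Sigma$. In particular, all coordinates of $\hat\theta$ are at most $1+I_\Sigma/T$.

Let $\eta=1/(CM)$. Give the grid point $\eta k$, for $k\in\{0,1,\dots\}^{D'}$, the weight $\prod_i[(k_i+1)(k_i+2)]^{-1}$. The weights sum to one, so the weighted sum $\bar Z$ of the variables $Z_{\eta k}$ has mean at most one. Round $\hat\theta$ up to a grid point $\theta^+$. Then $\Lambda_{\theta^+}\ge\widehat\Lambda$, and
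\[
r_0:=\int(\Lambda_{\theta^+}-\widehat\Lambda)\le\eta CT(M'+L\gamma I_\Sigma),\qquad \E r_0\lesssim1 .
\]
The random point $\theta^*$ is feasible, so $\cL(\theta^+)\le\cL(\hat\theta)+r_0\le\cL(\theta^*)+r_0$. By \eqref{e:hell},
\[
\mathsf H(\theta^+)\le2\bar Z+4D'\log\Bigl(3+\frac{1+I_\Sigma/T}{\eta}\Bigr)+r_0 .
\]
Also $\mathsf H(\hat\theta)\le2\mathsf H(\theta^+)+2r_0$. Jensen's inequality now gives $\E\mathsf H(\hat\theta)\lesssim C^2\log M$. Since $\E\int(\widehat\Lambda+\Lambda^*)\lesssim M$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{e:l1}
\E\int|\widehat\Lambda-\Lambda^*|\lesssim C\sqrt{M\log M}.
\end{equation}

\medskip\noindent\emph{Step 2: cancelling the preferences.} The event that agent $m$ has exactly one event in $[0,\tau]$, of entity $j$ and age $r$, has density $\pi_{mj}\omega_j(r)$ in $r$, where
\[
\pi_{mj}=\mu^m_je^{-\tau\|\mu^m\|_1},\qquad \omega_j(r)=\exp\Bigl\{-\sum_c\int_0^r\phi_{cj}\Bigr\}\in[e^{-1},1].
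\]
Put $P_j=\sum_m\pi_{mj}$, so that $P_j\gtrsim M/C$. Let $\omega_{jk}$ be the integral of $\omega_j$ over bin $k$. For $i,k\le q$, define vectors in $\R^{CL}$ by
\[
Y_{jki}=\frac{q}{\tau P_j\omega_{jk}}\int_{\text{bin }i}X^{(j,k)}(\tau+x)\,dx,\qquad
W_{jki}=(Y_{jki}-Y_{jk1})-(Y_{j1i}-Y_{j11}).
\]
By \eqref{e:resp}, $\delta\,\E Y_{jki}$ is a weighted average of $\Theta_j$ over $\text{bin }i\times\text{bin }k$, plus the term
\[
\frac q\tau\int_{\text{bin }i}\Bigl(\int_0^xF\Bigr)dx\ \sum_m\frac{\pi_{mj}}{P_j}\mu^m .
\]
This term does not depend on $k$, so it cancels in $\delta\,\E W_{jki}$.

Choose the bins $i,k$ that contain the maximizer in Lemma~\ref{l:contrast}(ii). By part (i), replacing the four averages by point values changes $\sum_j|\delta\,\E W_{jki}|$ by $O(\|\delta\|_1/q)$. We can therefore fix $q$, depending only on $T$, $\rho$ and the basis, such that
\begin{equation}\label{e:ident}
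\sum_{j,k,i}|\delta\,\E W_{jki}|\ge\tfrac12\kappa_0\|\delta\|_1\qquad\text{for all }\delta .
\end{equation}

\medskip\noindent\emph{Step 3: the error in $A$.} Apply \eqref{e:ident} to each row of $\Delta=\widehat A-A$. Every column of $\Delta$ has $\ell_1$ norm at most $2$, so
\begin{equation}\label{e:split}
\tfrac12\kappa_0\|\Delta\|_1\le\sum_{j,k,i}\|\Delta W_{jki}\|_1+2\sum_{j,k,i}\|W_{jki}-\E W_{jki}\|_1 .
\end{equation}
On each leaf, $\Delta X^e(t)$ differs from $\widehat\Lambda^e(t)-\Lambda^{*e}(t)$ by a vector that is constant in time. This vector cancels in $\Delta(Y_{jki}-Y_{jk1})$. Thus the first sum in \eqref{e:split} is $\lesssim(C/M)\int|\widehat\Lambda-\Lambda^*|$. By \eqref{e:l1}, its mean is $\lesssim C^2\sqrt{\log M/M}$.

Each $Y_{jki}$ is a sum over $m$ of independent vectors. By \eqref{e:mom}, the $m$-th vector has mean squared Euclidean norm $\lesssim\pi_{mj}/P_j^2$. Therefore
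\[
\E\|Y_{jki}-\E Y_{jki}\|_1\lesssim\sqrt{CL/P_j}\lesssim C/\sqrt M ,
\]
and the second sum in \eqref{e:split} has mean $\lesssim C^2/\sqrt M$. Dividing by $C$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{t:normal}}
In this subsection and the next two, constants may depend on $C$ and on the law of an agent. All entries of $A$ are positive, and each $g_l$ is bounded below on $[0,T]$. Hence $\bar\lambda_c\asymp\nu$.

\begin{lemma}\label{l:pd}
$\cI_c$ is positive definite.
\end{lemma}
\begin{proof}
If $\delta\cI_c\delta^\top=0$, then $\E\int_0^Tv\,\delta X\,dt=0$ for all $v\in\cV_c$. Take $v$ to be the indicator of an event in $\cF_\tau$, where $\tau=T/2$, times a bounded function on $(\tau,T]$ with integral zero. It follows that the right side of \eqref{e:resp}, with $s=\tau$, is almost surely constant in $x$. Since $\bar\mu$ is bounded, the sum
\[
\sum_i\bigl[\Theta_{c_i}(x,\tau-t_i)-\Theta_{c_i}(0,\tau-t_i)\bigr]
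\]
is almost surely bounded by a deterministic constant. With positive probability, the history consists of any prescribed number of events of entity $j$ in any prescribed subinterval. By continuity, $\Theta_j(x,r)=\Theta_j(0,r)$ on $[0,\tau]^2$ for all $j$. Lemma~\ref{l:contrast}(ii) gives $\delta=0$.
\end{proof}

\begin{lemma}\label{l:dense}
Along the dyadic trees, $w^\cT_c\to w_c$ in $\cH_c$, and hence $\cI^\cT_c\to\cI_c$.
\end{lemma}
\begin{proof}
The record for an interval is determined by the records for its two halves. As the depth grows, the records determine all event times and entities. Thus the spaces $\cH^\cT_c$ increase, their $\sigma$-fields generate the predictable $\sigma$-field, and their union is dense in $\cH_c$. Define
\[
(\cR z)(t)=z(t)-\int_0^t\frac{z(s)}{T-s}\,ds .
\]
Fubini's theorem gives $\int_0^T\cR z\,dt=0$. Put $\zeta(s)^2=\E[z(s)^2\nu(s)]$. By \eqref{e:mom}, $\E[z(s)^2\nu(t)]\lesssim\zeta(s)^2$ for $s\le t$. Minkowski's and Hardy's inequalities then give
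\[
\|z-\cR z\|^2\lesssim\int_0^T\Bigl(\int_0^t\frac{\zeta(s)}{T-s}\,ds\Bigr)^2dt\le4\int_0^T\zeta^2\,ds .
\]
So $\cR:\cH_c\to\cV_c$ is bounded. It maps $\cH^\cT_c$ into $\cV^\cT_c$, because the partitions are nested.

It is also onto. Given $v\in\cV_c$, let $V(t)=\int_t^Tv=-\int_0^tv$, which is predictable, and let $z=v-V/(T-t)$. Since $\nu$ is nondecreasing,
\[
(\E[V(t)^2\nu(t)])^{1/2}\le\int_t^T(\E[v(s)^2\nu(s)])^{1/2}\,ds ,
\]
and Hardy's inequality gives $z\in\cH_c$. The derivative of $-V/(T-t)$ is $z/(T-t)$, so $\cR z=v$. Therefore the increasing spaces $\cV^\cT_c$ have dense union in $\cV_c$, and the projections converge.
\end{proof}

We treat fixed and growing trees together. Let $p$ be the smallest leaf probability. In the dyadic tree of depth $d$, a leaf contains the paths with one prescribed event in each of $k<d$ intervals and no other events. These paths have density at least $e^{-O(d)}$ on a set of volume $(T/d)^k$, so $p\ge e^{-O(d\log 2d)}$. In both cases, then, $1/p$, the number of nodes and $\max_e|J_e|^{-1}$ are $M^{o(1)}$. The matrices $(\cI^\cT_c)^{-1}$ are bounded for large $M$, by assumption or by the two lemmas.

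\medskip\noindent\emph{Step 1: the population Hessian.} Fix $c$, and use the parameter $\theta=(a_c,(u_{\ell,c}/M)_\ell)$. Put
\[
\tilde z_e(t)=\bigl(X^e(t)/M,\ (\one\{\ell\subset e\})_\ell\bigr),\qquad z_e=\E\tilde z_e,\qquad
\theta^\circ=\bigl(a_c,\ (\E[\one_{\Gamma_\ell}\mu_c(T)])_\ell\bigr),
\]
where $\theta^\circ$ uses the true $a_c$. Up to an additive constant, the contribution of row $c$ to $\cL/M$ is
\[
\cL_c(\theta)=\sum_e\int_{J_e}\Bigl\{\tilde z_e\cdot\theta\,dt-\log(\tilde z_e\cdot\theta)\,\frac{dN^e_c}{M}\Bigr\}.
\]
The drift is unforecastable, so for $t\in J_e$ we have $\Lambda^\circ_e(t):=z_e(t)\cdot\theta^\circ=\E[\one_{\Gamma_e}\bar\lambda_c(t)]$. Both $\Lambda^\circ_e$ and $\tilde z_e\cdot\theta^\circ$ are $\gtrsim p$. Define
\[
Q=\sum_e\int_{J_e}\frac{z_ez_e^\top}{\Lambda^\circ_e}\,dt .
\]

The inner product on $\cH^\cT_c$ is $\sum_e\int_{J_e}v_ev'_e\Lambda^\circ_e\,dt$, so $Q$ is the Gram matrix of the coordinates of $z/\Lambda^\circ$. The first $CL$ coordinates form the projection of $X/\bar\lambda_c$ onto $\cH^\cT_c$. The inner product of $v$ with the coordinate of leaf $\ell$ is $\sum_{e\supset\ell}\int_{J_e}v_e\,dt$, which is the value of $\int_0^Tv\,dt$ on $\Gamma_\ell$. Hence $\cV^\cT_c$ is the orthogonal complement of the leaf coordinates in $\cH^\cT_c$. It follows that $w^\cT_c$ is the residual of the first $CL$ coordinates after regression on the leaf coordinates.

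For $h=(\delta,\eta)$, we therefore have $h^\top Qh\ge\delta\cI^\cT_c\delta^\top$. Keeping only the last level in $Q$ gives $|\eta|^2\lesssim|\delta|^2+h^\top Qh/(T-\tau_{d-1})$. Thus $\|Q^{-1}\|\le M^{o(1)}$. By block inversion,
\begin{equation}\label{e:block}
\text{the first $CL$ coordinates of }\ Q^{-1}z_e/\Lambda^\circ_e\ \text{ are }\ (\cI^\cT_c)^{-1}w^\cT_{c,e}.
\end{equation}

\medskip\noindent\emph{Step 2: a quadratic expansion.} Write $\tO(\alpha)$ for a quantity whose $L^2$ norm is at most $\alpha M^{o(1)}$, uniformly over nodes. Such bounds survive summation over nodes and coordinates. On $J_e$, put
\[
d\xi_e=dN^e_c/M-\tilde z_e\cdot\theta^\circ\,dt .
\]
This is $1/M$ times a compensated counting process, plus the centered average of the variables $\one\{m\in e\}\mu^m_c(t)$ times $dt$.

By \eqref{e:mom} and Rosenthal's inequality, this centered average and $\tilde z_e(t)-z_e(t)$ are $O(M^{-1/2})$ in every $L^k$, uniformly in $e$ and $t$. Hence, for predictable $y$, the martingale isometry and H\"older's inequality give
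\[
\Bigl\|\int_{J_e}y\,d\xi_e\Bigr\|_{L^2}\lesssim M^{-1/2}\sup_t\|y(t)\|_{L^4}.
\]
Let $S=\sum_e\int_{J_e}(z_e/\Lambda^\circ_e)\,d\xi_e$, so that $S=\tO(M^{-1/2})$. All denominators below are at least $M^{-o(1)}$, and so
\begin{align*}
-\nabla\cL_c(\theta^\circ)&=\sum_e\int_{J_e}\frac{\tilde z_e}{\tilde z_e\cdot\theta^\circ}\,d\xi_e=S+\tO(M^{-1}),\\
\nabla^2\cL_c(\theta^\circ)&=\sum_e\int_{J_e}\frac{\tilde z_e\tilde z_e^\top}{(\tilde z_e\cdot\theta^\circ)^2}\bigl(\tilde z_e\cdot\theta^\circ\,dt+d\xi_e\bigr)=Q+\tO(M^{-1/2}).
\end{align*}

With probability tending to one, $I_\Sigma\le2\E I_\Sigma$. On this event, the third derivatives of $\cL_c$ are at most $M^{o(1)}$ on the ball $|\theta-\theta^\circ|\le M^{-2/5}$. Uniformly on that ball,
\[
\cL_c(\theta^\circ+h)-\cL_c(\theta^\circ)=-S\cdot h+\tfrac12h^\top Qh+\tO(M^{-6/5}).
\]
Sum over $c$, and note that the product of these balls is feasible for large $M$. At distance $M^{-11/20}$ from its minimizer, the quadratic part exceeds its minimum by at least $M^{-11/10-o(1)}$. This dominates the remainder. By convexity, with probability tending to one, every minimizer of $\cL$ satisfies, in each row,
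\begin{equation}\label{e:newton}
|\hat\theta-\theta^\circ-Q^{-1}S|\le M^{-11/20}.
\end{equation}

\medskip\noindent\emph{Step 3: the limit.} By \eqref{e:block} and \eqref{e:newton},
\[
\sqrt M(\hat a_c-a_c)^\top=(\cI^\cT_c)^{-1}\sqrt M\sum_e\int_{J_e}w^\cT_{c,e}\,d\xi_e+o_P(1).
\]
The leaf coordinates of $\theta^\circ$ drop out of this sum, because $w^\cT_c$ integrates to zero along each leaf. So the sum over $e$ equals $M^{-1}\sum_m\psi^m_c(w^\cT_c)$.

For $v\in\cV_c$,
\[
\psi_c(v)=\int_0^Tv\,(dN_c-\lambda_c\,dt)+\int_0^Tv\,\mu_c(t)\,dt .
\]
The last term has mean $\E[\mu_c(T)\int_0^Tv\,dt]=0$. Thus $\psi_c(v)$ is centered, and $\E\psi_c(v)^2\lesssim\|v\|^2$. For the dyadic trees, Lemma~\ref{l:dense} now lets us replace $w^\cT_c,\cI^\cT_c$ by $w_c,\cI_c$. This proves \eqref{e:linear}.

For constant preferences the last term vanishes on every path, and so
\begin{equation}\label{e:iso}
\E[\psi_c(v)\psi_{c'}(v')]=\one\{c=c'\}\,\langle v,v'\rangle\qquad(v\in\cV_c,\ v'\in\cV_{c'}).
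\end{equation}
The central limit theorem gives the stated normal limits. \qed

\subsection{Proof of Theorem~\ref{t:bound}}
Write $d\mathsf M=dN-\bar\lambda\,dt$. The posterior of $\mu$ is the prior tilted by
\[
e^{-t\|\mu\|_1}\prod_{t_i\le t}\bigl(\mu_{c_i}+a_{c_i}X(t_i)\bigr).
\]
Computing its jumps and its time derivative gives
\[
d\bar\mu=G\,d\mathsf M,\qquad G(t)=\operatorname{Cov}(\mu\mid\cF_{t-})\operatorname{diag}(\bar\lambda(t))^{-1},\qquad |G|\lesssim1/\nu .
\]

Let $\cH=\prod_c\cH_c$ and $\cV=\prod_c\cV_c$. Let $\cH^*$ be the space of predictable $r$ with $\|r\|_*^2=\sum_c\E\int_0^Tr_c^2/\bar\lambda_c\,dt<\infty$. It is dual to $\cH$ under the pairing $[v,r]=\E\int_0^Tv\cdot r\,dt$. Put $(\cK r)(t)=\int_0^tGr\,ds$. On each path,
\[
|\cK r(t)|/\sqrt{\nu(t)}\lesssim\int_0^t|r|/\sqrt\nu\,ds .
\]
By Gronwall's inequality, $1+\cK$ has a bounded inverse on $\cH^*$.

\medskip\noindent\emph{Step 1: an isometry.} For $v\in\cV$, let $V(t)=\int_t^Tv$, which is predictable, and put $\cD v=v+G^\top V$. Fubini's theorem gives
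\begin{equation}\label{e:adj}
[v,(1+\cK)r]=[\cD v,r].
\end{equation}
Since $V(0)=V(T)=0$, integration by parts gives $\int_0^Tv\cdot\bar\mu\,dt=\int_0^TV\cdot d\bar\mu$. Hence
\begin{equation}\label{e:innov}
\sum_c\psi_c(v_c)=\int_0^T\cD v\cdot d\mathsf M .
\end{equation}
Comparing the variance of \eqref{e:innov} with \eqref{e:iso} shows that $\cD:\cV\to\cH$ is an isometry.

\medskip\noindent\emph{Step 2: the least favorable direction.} Call a martingale $h=h_0+\int H\,d\mathsf M$ \emph{simple} if $H$ is bounded, predictable, and zero once $n(t)$ exceeds a fixed level. Simple martingales are bounded. By martingale representation and truncation, they are dense among the square-integrable martingales. Since $[v,h]=\E[h(T)\cdot\int_0^Tv\,dt]$, their annihilator in $\cH$ is $\cV$. Their closure in $\cH^*$ is therefore the annihilator of $\cV$. (We identify $h$ with its left-continuous version in these spaces.)

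Given $\Delta$ with rows $\Delta_c$, put $v^\Delta=(\Delta_cw_c)_c$ and $r^\Delta=\operatorname{diag}(\bar\lambda)\cD v^\Delta$. Then $\|r^\Delta\|_*^2=\sum_c\Delta_c\cI_c\Delta_c^\top$. For every $v\in\cV$,
\[
[v,(1+\cK)r^\Delta]=\langle\cD v,\cD v^\Delta\rangle=\langle v,v^\Delta\rangle=[v,\Delta X].
\]
So $(1+\cK)r^\Delta-\Delta X$ is a limit of simple martingales. Approximating on a basis of directions, choose simple martingales $h=h_0+\int H\,d\mathsf M$, linear in $\Delta$, such that
\[
r=(1+\cK)^{-1}(\Delta X+h)
\]
is close to $r^\Delta$. We can make the matrix $\cI^\epsilon$ of the quadratic form $\Delta\mapsto\|r\|_*^2$ nonsingular and within $\epsilon$ of $\cI$.

\medskip\noindent\emph{Step 3: the family.} On each path, solve the linear equation
\[
y(t)=h(t)-\int_0^t(G+H)(y+\Delta X)\,ds ,
\]
and set
\[
\mu^\Delta=\bar\mu+y,\qquad \lambda^\Delta(t)=\mu^\Delta(t-)+(A+\Delta)X(t).
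\]
For $|\Delta|\le1$, both $h$ and $(G+H)\Delta X$ are uniformly $O(|\Delta|)$, with constants that may depend on $\epsilon$. Gronwall's inequality gives $|y|\lesssim|\Delta|$. For small $\Delta$, therefore, $\mu^\Delta$ stays in a compact subset of $(0,\infty)^C$.

Let $P^\epsilon_\Delta$ be the law with intensity $\lambda^\Delta$. It is nonexplosive because $|\lambda^\Delta|\lesssim\nu$. By construction,
\[
d\mu^\Delta=(G+H)(dN-\lambda^\Delta dt),
\]
so $\mu^\Delta$ is a bounded martingale under $P^\epsilon_\Delta$. Thus Assumption~\ref{a:iid} holds with matrix $A+\Delta$ and exogenous intensity $\mu^\Delta(t-)$.

\medskip\noindent\emph{Step 4: local asymptotic normality.} We have
\[
(1+\cK)(\lambda^\Delta-\bar\lambda-r)(t)=-\int_0^tH(y+\Delta X)\,ds ,
\]
and the right side is uniformly $O(|\Delta|^2)$. By Gronwall's inequality,
\[
\lambda^\Delta_c/\bar\lambda_c=1+r_c/\bar\lambda_c+O(|\Delta|^2),\qquad r_c/\bar\lambda_c=O(|\Delta|),
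\]
uniformly over times and paths. Expand the logarithm in the likelihood formula. For $M$ agents at the parameter $\Delta/\sqrt M$, with $\Delta$ bounded, the log-likelihood ratio is
\[
\frac1{\sqrt M}\sum_m\sum_c\int_0^T\frac{r^m_c}{\bar\lambda^m_c}\,d\mathsf M^m_c-\frac12\|r\|_*^2+o_P(1).
\]
This is local asymptotic normality with information $\cI^\epsilon$.

The H\'ajek--Le Cam theorem \citep[Theorem 3.11.5]{vw} states that, in such a family, the local asymptotic minimax risk for a bowl-shaped loss is at least $\E\varrho(\mathcal N(0,(\cI^\epsilon)^{-1}))$. Letting $\epsilon\to0$ gives the inequality.

Finally, by \eqref{e:innov} and \eqref{e:adj}, the covariance of $\sum_c\psi_c(v_c)$ with the score is $[\cD v,r]=[v,\Delta X]$ for $v\in\cV$. So the covariance of $\cI_c^{-1}\psi_c(w_c)$ with the score is $\Delta_c^\top$. By \eqref{e:linear} and Le Cam's third lemma, $\sqrt M(\widehat A-A-\Delta_M)\Rightarrow\mathcal N(0,\cI^{-1})$ under $P^\epsilon_{\Delta_M}$ whenever $\sqrt M\Delta_M$ converges. By compactness of $\{|\Delta|\le R\}$, the estimator $\widehat A$ attains equality. \qed

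\subsection{Proof of Corollary~\ref{c:bayes}}
By \eqref{e:newton}, $\hat u_e/M$ differs from $\E[\one_{\Gamma_e}\mu(T)]$ by $O_P(M^{-1/2+o(1)})$, uniformly in $e$. The same bound holds for $K_e/M-\Pp(\Gamma_e)$. Since $\Pp(\Gamma_e)\ge M^{-o(1)}$,
\[
\max_e\bigl|\hat u_e/K_e-\E[\mu(T)\mid\Gamma_e]\bigr|\to0\quad\text{in probability.}
\]
The process equal to $\E[\mu(T)\mid\Gamma_e]$ on $J_e\times\Gamma_e$ converges to $\bar\mu(t-)$ in $L^2(dt\times\Pp)$. This is martingale convergence along the $\sigma$-fields in the proof of Lemma~\ref{l:dense}. Also $\widehat A\to A$ in probability, and $\hat\lambda_c$ is bounded away from zero with probability tending to one. The claim follows from \eqref{e:kl}. \qed

\subsection{Proof of Proposition~\ref{p:few}}
Constants are again independent of $C$. A tree with $M'$ leaves has fewer than $2M'$ distinct cells. If a cell $\Gamma$ first appears at time $s$, consider the function
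\[
x\mapsto\E[\one_\Gamma\,\delta X(s+x)] .
\]
By \eqref{e:resp} and Lemma~\ref{l:contrast}(i), it extends to an entire function that is linear in $\delta$ and has modulus $\lesssim\|\delta\|_1\E[\one_\Gamma\nu(T)]$ on $|x|\le2T$.

Put $k=\lfloor(CL-1)/(2M')\rfloor$. By counting dimensions, there is a Euclidean unit vector $\delta$ for which all these functions vanish to order $k$ at zero. The Schwarz lemma improves the bound by a factor $2^{-k}$ on $[0,T]$. Since $\cV^\cT_c\subset\cH^\cT_c$, summing over the nodes of positive probability gives
\[
\delta\cI^\cT_c\delta^\top\le\sum_e\int_{J_e}\frac{(\E[\one_{\Gamma_e}\delta X(t)])^2}{\E[\one_{\Gamma_e}\bar\lambda_c(t)]}\,dt
\lesssim4^{-k}\|\delta\|_1^2\,C\sum_e|J_e|\,\frac{(\E[\one_{\Gamma_e}\nu(T)])^2}{\Pp(\Gamma_e)} .
\]
The last sum is at most $T\,\E[\nu(T)^2]\lesssim1$. Finally, $\|\delta\|_1^2\le CL$ and $k\ge CL/(2M')-1$. \qed

\end{document}
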